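# Group Equality in Submodular Maximization by Choosing Between the Top Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that a non-negative submodular function can be maximized to within a constant factor under a group equality constraint. Tang and Yuan proved this, for groups of at least two items, with ratio $0.045$ in the non-adaptive setting and $1/24$ in the adaptive setting. Their algorithm samples the items, runs a greedy procedure, and repairs the result. We show that one rule can replace all three phases: take the two best remaining items of a group, select one at random even if it is harmful, and discard the other. This rule achieves ratio $1/14$ in both settings. The proof applies one elementary inequality twice and imports no other result. The same inequality also proves both guarantees, with better constants, for the original algorithm.

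## 1. Introduction

Many selection problems, such as summarizing data or seeding a social network, have an objective with diminishing returns. When the items belong to different groups, a solution of high utility may represent those groups very unevenly. Tang and Yuan (2022) address this with a *group equality* constraint. The items are partitioned into groups $V_1,\dots,V_m$, and the numbers selected from any two groups may differ by at most $\alpha$. The constraint is hard to combine with a non-monotone objective, because selecting useful items from one group can force the selection of harmful items from another.

Their main results (Theorems 1 and 2 of that paper) assume that every group has at least two items. They give a $0.045$-approximation algorithm, and a $1/24$-approximation policy for the adaptive problem, in which selecting an item reveals its random state. The two settings are analyzed separately, using nine lemmas and three results from other papers. Our goal is a simpler proof under the same hypotheses.

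### 1.1. Our Contributions

Table 1 lists our guarantees.

- We give a single-phase policy with ratio $1/14$ in both settings. It has no sampling parameter, no test for positive marginal utility, and no repair step.
- We analyze it with one inequality (Lemma 2), obtained by comparing the policy with another that deliberately selects every harmful candidate. Applied to the optimal solution, the inequality replaces the usual sampling lemma. Applied to the empty set, it bounds the cost of harmful selections, which makes repair unnecessary.
- We deduce from the same inequality the two theorems of Tang and Yuan exactly as stated, for their algorithm and their sampling probabilities. The $1/14$ guarantee does not depend on this part.

| Setting | Algorithm | Tang and Yuan | This paper | Section |
|---|---|---|---|---|
| both | top two | – | $1/14$ | 3 |
| non-adaptive | original, $p=(\sqrt5-1)/4$ | $0.045$ | $0.055$ | 4 |
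| adaptive | original, $p=1/2$ | $1/24$ | $1/20$ | 4 |

*Table 1. Approximation ratios when every group has at least two items.*

### 1.2. Additional Related Works

A common approach to fairness constraints is to relax the lower bounds, call an algorithm for matroid constraints, and pad its output (El Halabi et al. 2020, 2024; Yuan and Tang 2023). Tang and Yuan (2022, Section 6) obtain a second non-adaptive proof in this way, from the continuous greedy algorithm of Feldman et al. (2011). Vondrák (2013) handles exact quotas, as matroid base constraints, by fractional local search. These approaches rely on a substantial optimization subroutine and concern the non-adaptive setting. We do not claim the best constant attainable with such tools.

We next discuss the ideas on which we build. Selecting at random among the best items is the random greedy method of Buchbinder et al. (2014), made adaptive by Gotovos et al. (2015). Filling groups one at a time goes back to Fisher et al. (1978). Randomizing between the two best *labels* of an item appears in $k$-submodular maximization (Chen et al. 2026). Our quotas are those of Tang and Yuan.

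Lemma 2 is a sequential variant of Lemma 2.2 of Buchbinder et al. (2014), with an additional term that retains the gains of the policy. Adaptive relatives without this term appear in Tang (2021, 2022). The first of these also applies non-negativity after adding all items of negative marginal utility, within a single step. We do so along an entire run. The charging argument for Section 4 follows the analyses of sampled greedy algorithms by Feldman et al. (2017), Amanatidis et al. (2020), and Cui et al. (2021). The bound on the repair step is Lemma 1 of Tang (2022), which we reprove.

## 2. Preliminaries and Problem Statement

Let $V$ be a set of $n$ items, partitioned into groups $V_1,\dots,V_m$. Let $k_i=|V_i|$ and $k_{\min}=\min_i k_i$. We assume $k_{\min}>1$ throughout. Given an integer $\alpha\ge0$, a set $S$ is *feasible* if $|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i,j$. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $w(X)=\sum_{e\in X}w_e$.

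### 2.1. Non-adaptive setting

The input includes a submodular function $f:2^V\to\mathbb R_{\ge0}$.

> **P.0** Maximize $f(S)$ over feasible sets $S$.

### 2.2. Adaptive setting

We use the model of Golovin and Krause (2011). A random realization $\Phi$, drawn from a known prior, assigns one of finitely many states to each item. The utility of a set $S$ is $f(S,\Phi)\ge0$. A *policy* selects items one at a time and observes the state of each selected item. It may use its own coins, which are independent of $\Phi$. For a possibly random set $S$, let $F(S)=\mathbb E[f(S,\Phi)]$.

For an observation $\psi$ of the states of a set $X$, let
$$\Delta(e\mid\psi)=\mathbb E\big[f(X\cup\{e\},\Phi)-f(X,\Phi)\ \big|\ \Phi\text{ agrees with }\psi\big].$$
We write $\Delta(e\mid X)$ for this quantity evaluated at the actual states of $X$. It is zero if $e\in X$. We assume that $f$ is *adaptive submodular*:
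$$\Delta(e\mid Y)\le\Delta(e\mid X)\qquad\text{whenever }X\subseteq Y\text{ and }e\notin Y.$$
Consequently, $\Delta(e\mid Y)^+\le\Delta(e\mid X)^+$ for all $X\subseteq Y$ and all $e$. We do not assume that $f(\cdot,\phi)$ is submodular for each realization $\phi$.

> **P.1** Maximize $F(S)$ over policies whose selected set $S$ is always feasible.

Problem **P.0** is the case of **P.1** with a single realization, so it suffices to treat **P.1**. Let $S^*$ be the set selected by an optimal policy, with its own independent coins.

We use the usual telescoping identity. If a policy selects $S$ and then $e_1,\dots,e_\ell$, where $\ell$ may be random, and $S_t=S\cup\{e_1,\dots,e_t\}$, then
$$F(S_\ell)=F(S)+\mathbb E\sum_{t=1}^{\ell}\Delta(e_t\mid S_{t-1}).\tag{1}$$
Indeed, once its coins are fixed, the policy is a decision tree. It reaches a node with observation $\psi$ exactly when $\Phi$ agrees with $\psi$, so selecting $e$ there has expected increment $\Delta(e\mid\psi)$. Selecting an item again contributes zero.

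In particular, running the optimal policy after any policy with output $A$ gives
$$F(S^*\cup A)\le F(A)+\mathbb E\sum_{e\in S^*}\Delta(e\mid A)^+.\tag{2}$$

## 3. Submodular Maximization with Group Equality

### 3.1. Algorithm Design

Give group $V_i$ the quota
$$r_i=\min\{\lfloor k_i/2\rfloor,\ \lfloor k_{\min}/2\rfloor+\alpha\}.$$

> **Algorithm 1: Top-Two Policy**
>
> Start with $A=\emptyset$. For each group $V_i$ in turn, repeat $r_i$ times:
> 1. Among the items of $V_i$ not yet selected or discarded, find the two with the largest $\Delta(\cdot\mid A)$.
> 2. Toss a fair coin to add one of them to $A$, and discard the other.
>
> Return $A$.

Since $2r_i\le k_i$, two items are always available. The policy evaluates $O(n^2)$ marginal utilities.

### 3.2. Performance Analysis

All proofs appear in the appendix. We first record that the output is feasible and that the quotas are large enough.

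**Lemma 1.** *Every set with exactly $r_i$ items from each $V_i$ is feasible. Every feasible set has at most $2r_i+1\le3r_i$ items from $V_i$.*

The main lemma uses only the way in which the policy randomizes.

**Definition 1.** Let $p\in(0,1)$. A *$p$-screening policy* works in rounds. In each round it names some *candidates* that it has not named before, based on its earlier coins and observations. Using a fresh coin, it then selects at most one of them, each with probability exactly $p$, and discards the rest.

For such a policy, let $A$ be the selected set and $C$ the set of all candidates. For $e\in C$, let $A_e$ be the set selected before the round in which $e$ is named. Algorithm 1 is a $\frac12$-screening policy.

**Lemma 2.** *Consider a $p$-screening policy, and let $S$ be the set selected by any other policy with independent coins. Then*
$$F(S\cup A)\ \ge\ (1-p)\Big(F(S)+p\,\mathbb E\sum_{e\in C}\Delta(e\mid S\cup A_e)^+\Big).$$

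The lemma says that the policy keeps a $1-p$ fraction of its starting value and of all its gains, however many harmful items it selects. The reason is that a policy which also selected every harmful discarded candidate would suffer $1/p$ times the losses, and its utility would still be non-negative.

We apply Lemma 2 twice. With $S=S^*$, it shows that $S^*\cup A$ has at least half the optimal utility. With $S=\emptyset$, it shows that the positive marginal utilities of all candidates sum to at most $4F(A)$ in expectation. The candidates are the $2r_i$ best items of each group, and $S^*$ has at most $3r_i$ items there. Hence adding $S^*$ to $A$ gains at most $6F(A)$, and we obtain the main theorem.

**Theorem 1.** *If $k_{\min}>1$, then Algorithm 1 always returns a feasible set, and $F(A)\ge F(S^*)/14$. In particular, it is a $1/14$-approximation for both* **P.0** *and* **P.1**.

**Remark 1.** Using $2r_i+1$ in place of $3r_i$ in the proof gives the ratio $1/(10+4/\lfloor k_{\min}/2\rfloor)$, which tends to $1/10$ as the groups grow.

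## 4. Extension to the Original Algorithm

The algorithm of Tang and Yuan has three phases. Call a group $V_i$ *open* while $|A\cap V_i|<r_i$.

1. Put each item in a set $R$ independently with probability $p$.
2. Start with $A=\emptyset$. Repeatedly add the item of largest marginal utility among the items of $R\setminus A$ in open groups, as long as such an item exists and that utility is positive. Break ties by a fixed order.
3. Choose disjoint sets $X,Y\subseteq V\setminus A$, each containing $r_i-|A\cap V_i|$ items of every $V_i$. Let $A^{\mathsf{final}}$ be whichever of $A\cup X$ and $A\cup Y$ has the larger expected utility given the states of $A$.

The sets $X$ and $Y$ exist because $2r_i\le k_i$, and $A^{\mathsf{final}}$ is feasible by Lemma 1.

**Theorem 2.** *If $k_{\min}>1$, then for every $p\in(0,1)$ and in both settings,*
$$F(A^{\mathsf{final}})\ \ge\ \frac{p(1-p)}{2(1+3p)}\,F(S^*).$$

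The ratio exceeds $0.055$ at $p=(\sqrt5-1)/4$ and equals $1/20$ at $p=1/2$. This implies Theorems 1 and 2 of Tang and Yuan (2022).

## Appendix A. Missing Proofs

### A.1. Proof of Lemma 1

*Proof.* Let $h=\lfloor k_{\min}/2\rfloor\ge1$. Every quota lies in $[h,h+\alpha]$, which proves the first claim.

A feasible set has at most $k_{\min}$ items from a smallest group, and hence at most $\min\{k_i,k_{\min}+\alpha\}$ items from $V_i$. Since $k_i\le2\lfloor k_i/2\rfloor+1$ and $k_{\min}+\alpha\le2(h+\alpha)+1$, this minimum is at most $2r_i+1$. Finally, $r_i\ge1$ gives $2r_i+1\le 3r_i$. $\Box$

### A.2. Proof of Lemma 2

*Proof.* For $e\in C$ let $v_e=\Delta(e\mid S\cup A_e)$, and put
$$P=\mathbb E\sum_{e\in C}v_e^+,\qquad N=\mathbb E\sum_{e\in C}v_e^-.$$
Condition on $\Phi$, the coins that produce $S$, and the coins used before a given round. This fixes the candidates of that round and their values $v_e$, and each candidate is selected with probability $p$. Hence $\mathbb E\sum_{e\in A}v_e^+=pP$ and $\mathbb E\sum_{e\in A}v_e^-=pN$. Selecting $S$ and then running the screening policy, we get from (1) that
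$$F(S\cup A)=F(S)+pP-pN.\tag{3}$$

Now consider a second policy, which need not be feasible. It does the same, but after each round it also selects the discarded candidates of that round with $v_e<0$. It can identify them because it has observed $S\cup A_e$. The screening policy is shown only its own observations, so $A$ and $C$ do not change.

Each candidate $e$ that the second policy selects has marginal utility at most $v_e$ at that moment. If $e\in S$, both quantities are zero. Otherwise $e$ is new and the current set contains $S\cup A_e$, so adaptive submodularity applies.

These candidates are the items of $A$ with $v_e\ge0$ and all items of $C$ with $v_e<0$. The utility of the second policy is non-negative, so (1) gives
$$0\le F(S)+pP-N.\tag{4}$$
Substituting $N\le F(S)+pP$ into (3) yields $F(S\cup A)\ge(1-p)(F(S)+pP)$. $\Box$

### A.3. Proof of Theorem 1

*Proof.* Feasibility follows from Lemma 1. Define weights
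$$w_e=\Delta(e\mid A_e)^+\ \text{ for }e\in C,\qquad w_e=\Delta(e\mid A)^+\ \text{ for }e\notin C.$$
Then $\Delta(e\mid A)^+\le w_e$ for every item $e$.

If $c\in C\cap V_i$ and $e\in V_i\setminus C$, then $e$ was available when $c$ was named, so $w_e\le\Delta(e\mid A_c)^+\le w_c$. Thus $C\cap V_i$ consists of $2r_i$ heaviest items of $V_i$. Since $|S^*\cap V_i|\le3r_i$ for every $i$, we have $w(S^*)\le\frac32w(C)$. By (2),
$$F(S^*\cup A)\le F(A)+\tfrac32\,\mathbb E[w(C)].$$
Lemma 2 with $p=\frac12$ gives $F(S^*)\le2F(S^*\cup A)$ when $S=S^*$, and $\mathbb E[w(C)]\le4F(A)$ when $S=\emptyset$. Therefore
$$F(S^*)\ \le\ 2F(A)+3\,\mathbb E[w(C)]\ \le\ 14\,F(A).\qquad\Box$$

### A.4. Proof of Theorem 2

*Proof.* Phases 1 and 2 form a $p$-screening policy with one candidate per round. Take the item of largest marginal utility among the items of open groups that have not been named. Stop if there is none or if that utility is not positive. Otherwise name the item, and select it exactly when it lies in $R$. This selects the same items as Phase 2, since only items outside $R$ are discarded. Each item's membership in $R$ is consulted at most once, so it serves as a fresh coin.

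For $e\in C$ let $w_e=\Delta(e\mid A_e)>0$. As in the derivation of (3),
$$p\,\mathbb E[w(C)]=\mathbb E[w(A)]=F(A)-F(\emptyset)\le F(A).$$

For $e\in C\setminus A$ we have $\Delta(e\mid A)^+\le w_e$. For $e\in V_i\setminus C$ we have $\Delta(e\mid A)^+\le w(A\cap V_i)/r_i$. Indeed, if $V_i$ is open at the end, the left side is zero. Otherwise $A\cap V_i$ has $r_i$ items, and each such item $a$ was named while $e$ was available, so $\Delta(e\mid A)\le\Delta(e\mid A_a)\le w_a$.

Since $|S^*\cap V_i|\le3r_i$, it follows that
$$\sum_{e\in S^*}\Delta(e\mid A)^+\le w(C\setminus A)+3w(A)=w(C)+2w(A).$$
Lemma 2 and (2) now give
$$(1-p)F(S^*)\le F(S^*\cup A)\le(3+1/p)\,F(A).\tag{5}$$

Finally, add the items of $Y$ in a fixed order, once after $A\cup X$ and once after $A$. The sets $A,X,Y$ are disjoint, so (1) and adaptive submodularity give
$$F(A\cup X\cup Y)-F(A\cup X)\le F(A\cup Y)-F(A).$$
As $f\ge0$, we obtain $2F(A^{\mathsf{final}})\ge F(A\cup X)+F(A\cup Y)\ge F(A)$. Combining this with (5) proves the theorem. $\Box$
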